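# Convex-Concave Components Accelerate Finite-Sum Minimax Optimization under Mean Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mean-squared smoothness, finite-sum minimax problems have the same oracle complexity whether or not their components are convex-concave. We show that this fails under *mean smoothness*, which bounds only the first moment of the gradient increments. Let $N$ be the number of components and $\kappa$ the mean condition number. With arbitrary components, every linear-span algorithm needs $\Omega(N\kappa/\log\kappa)$ gradient calls, so sampling is essentially useless. With convex-concave components, a reweighted stochastic splitting method (RESPLIT) needs only $\tilde O(N\kappa^{2/3}+N^{2/3}\kappa)$ calls, even when no sampling distribution has small variance. At constant accuracy, the complexity is $\Theta(N\kappa^{2/3})$ whenever $\kappa\le N/\log(2N)$. It is $\Theta(N\kappa^{2/3}+\sqrt N\kappa)$ for all large $\kappa$ if the components are also quadratic or their proximal maps are available. The analysis rests on a dimension-free inequality for families of monotone operators.

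## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y):=\frac1N\sum_{i=1}^N f_i(x,y),\tag{1}$$

where $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave. In the decentralized setting, $m$ nodes hold $n$ components each and $N=mn$. We count local incremental first-order oracle (LIFO) calls, each of which returns the gradient of one component.

Variance reduction lowers this cost by sampling components [2, 3, 4, 6]. Chen, Wei, Ye and Luo [1] proved that their method DIVERSE needs

$$O\Big(\big(N+\min\{NL,\sqrt N\bar L\}/\mu\big)\log(1/\epsilon)\Big)\tag{2}$$

calls, where $L$ is the smoothness of $f$ and $\bar L$ is the mean-squared smoothness of the components. They weaken earlier assumptions in two ways: worst-case smoothness constants become global ones, and the components may be nonconvex-nonconcave. The second relaxation is free, since their nearly matching lower bound uses convex-concave components.

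The two constants in (2) can be far apart. Between them lies the mean smoothness $L_1$, which averages the norms of the gradient increments without squaring them. It is much smaller than $\bar L$ when few components are sharply curved at any one point, as with smoothed piecewise-linear losses. This suggests a question:

*Can sampling beat full gradients under mean smoothness, and is it still free to drop the convexity-concavity of the components?*

We show that sampling gives a polynomial speedup for convex-concave components and at most a logarithmic one for arbitrary components. With $\kappa=L_1/\mu\le N/\log(2N)$, the two complexities are $\Theta(N\kappa^{2/3})$ and $\tilde\Theta(N\kappa)$. To our knowledge, the best earlier guarantee for either class is $O(N\kappa)$, and no separation between the two kinds of components was known for problem (1).

## 2 Preliminaries

### 2.1 Problem Setup

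Write $z=[x;y]$, $g_i=[\nabla_xf_i;-\nabla_yf_i]$ and $g=\frac1N\sum_ig_i$.

**Assumption 2.1.** The function $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave. Thus $\langle g(z)-g(z'),z-z'\rangle\ge\mu\|z-z'\|^2$.

**Assumption 2.2** (mean smoothness). For all $z,z'$,

$$\frac1N\sum_{i=1}^N\|g_i(z)-g_i(z')\|\le L_1\|z-z'\|.$$

**Assumption 2.3.** Each $f_i$ is convex-concave. Thus each $g_i$ is monotone.

The tight constants satisfy $L\le L_1\le\bar L\le\sqrt NL_1$. Appendix A gives convex-concave components for which the last inequality is tight up to a constant, even after any importance sampling.

An algorithm is given $\mu$, $L_1$, a point $z^{\rm in}$ and a bound $R\ge\|z^{\rm in}-z^*\|$, where $z^*$ solves (1). A point $z$ is *$\epsilon$-suboptimal* if $\|z-z^*\|^2\le\epsilon R^2$. Under Assumption 2.3 we also consider *proximal calls*, which return $(I+tg_i)^{-1}(z)$ for chosen $i$, $z$ and $t>0$.

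**Table 1.** Oracle calls under Assumptions 2.1 and 2.2, at constant accuracy and success probability. The bound (2) gives $O(N\kappa)$ in every row.

| Components | Upper bound | Lower bound |
|---|---|---|
| Arbitrary | $O(N\kappa)$ [1] | $\Omega(N\kappa/\log\kappa)$, Theorem 4.2 |
| Convex-concave | $O(N\kappa^{2/3}+N^{2/3}\kappa\log^{1/3}(2N\kappa))$, Theorem 3.5 | $\Omega(N\kappa^{2/3}+\sqrt N\kappa)$, Theorem 4.3 |
| Convex-concave, and quadratic or with proximal calls | $O(N\kappa^{2/3}+\sqrt N\kappa)$, Theorem 3.5 | $\Omega(N\kappa^{2/3}+\sqrt N\kappa)$, Theorem 4.3 |

### 2.2 Related Work

Variance-reduced methods for (1) control a second moment of the sampled increments, or use the Lipschitz constants of individual components [1, 2, 3, 6, 7]. Lower bounds in such models appear in [1, 5, 8]. Sampling distributions can depend on the iterates when the matrix of a game is known [4], and they can be learned online so as to compete with the best fixed distribution [14]. Here the components are black boxes, and the best fixed distribution may give no gain. Moment conditions of order below two have been used in nonconvex stochastic optimization [18].

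Our basic step is a relaxed form of Point-SAGA [9], which was extended to saddle problems in [10]. We replace its proximal step by a certificate built from gradients, in the spirit of [11, 12]. Restricting movement to small balls so that sampling weights stay valid is an idea used by Carmon et al. [13]. They obtained the exponent $2/3$, in both upper and lower bounds, for minimizing a maximum of convex losses.

Our lower bounds use a bilinear chain as in [17], links with hidden owners as in [13], flat regions as in [16], and a gate as in [15].

## 3 Algorithm and Complexity Analysis

### 3.1 Algorithm Design

RESPLIT approximates one proximal point step. Put

$$B_i(z)=\frac{g_i(z^{\rm in}+z)-g_i(z^{\rm in})}N,\qquad b=g(z^{\rm in}).$$

Let $\tilde z$ solve $\mu\tilde z+b+\sum_iB_i(\tilde z)=0$, and set $\tilde u_i=B_i(\tilde z)$. The operators $B_i$ are monotone and satisfy

$$\sum_i\|B_i(z)-B_i(z')\|\le L_1\|z-z'\|,\qquad\text{so}\qquad\sum_i\|\tilde u_i\|\le L_1\|\tilde z\|.\tag{3}$$

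The method does not estimate gradient increments, whose large terms may change owner at every step. It learns the fixed vectors $\tilde u_i$.

The state is $\zeta=(z,u_1,\dots,u_N)$. Component $i$ has an integer sampling weight $w_i$, which grows when $u_i$ becomes large. For $h\in[1,\kappa^{1/3}]$ and a sufficiently large absolute constant $C_0\ge2$, set

$$r=\frac Rh,\qquad\eta=\frac h{L_1},\qquad K=\Big\lceil\frac{C_0\kappa}h\Big\rceil,\qquad s=\frac r{NK^2}.$$

The current weights determine

$$\eta_i=\frac\eta{w_i},\qquad S=\sum_iw_i,\qquad\gamma=\frac\eta S,\qquad\|\zeta\|_w^2=\|z\|^2+\sum_i\eta_i^2\|u_i\|^2.$$

---

**Algorithm 1** $\mathrm{Probe}(i,v,u_i)$

Let $M(d)=\eta_i(B_i(v-d)-u_i)$. For $J=2,4,8,\dots$:

1. Set $d_1=0$ and $d_{j+1}=d_j-(d_j-M(d_j))/J$ for $j=1,\dots,J$.
2. Let $p$, $q$ and $Q$ be the averages over $j\le J$ of $M(d_j)$, $d_j$ and $\langle d_j,M(d_j)\rangle$, respectively.
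3. If $Q\ge(\|p\|^2+\|q\|^2)/8-s^2/2$, return $(p,q)$.

---

The *size* of a probe is $\nu=(\|p\|^2+\|q\|^2)^{1/2}$. If proximal calls are available, the probe instead returns $p=q=\Delta_i(v,u_i)$, where

$$\Delta_i(v,u_i):=v-(I+\eta_iB_i)^{-1}(v+\eta_iu_i).$$

This costs one call.

---

**Algorithm 2** RESPLIT

Start from $\zeta^0=0$ and $w_1=\dots=w_N=1$. For phases $k=0,\dots,K-1$:

1. Let $\nu_0=\gamma\|\mu z^k+b+\sum_iu_i^k\|$. For each $i$, let $\nu_i$ be the size of $\mathrm{Probe}(i,z^k,u_i^k)$.
2. Set $V=\max\{100r,\nu_0,\dots,\nu_N\}$, $\theta=r/V$ and $\zeta=\zeta^k$.
3. While $\|\zeta-\zeta^k\|_w\le r$, and for at most $S$ steps:
   - set $v=\big(z-\theta\gamma(b+\sum_ju_j)\big)/(1+\theta\gamma\mu)$;
   - draw $i$ with probability $w_i/S$ and compute $(p,q)=\mathrm{Probe}(i,v,u_i)$;
   - set $z\leftarrow v-\theta p$ and $u_i\leftarrow u_i+\theta q/\eta_i$.
4. Set $\zeta^{k+1}=(\zeta+\zeta^k)/2$. Let $\bar v^k$ be the average of the points $v$ of this phase.
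5. Double every $w_i$ for which $\eta\|u_i^{k+1}\|>14rw_i^{3/2}$.

**Output:** $\hat z=\frac1K\sum_k\bar v^k$.

---

Lines 1–3 keep $u_i$ from outrunning its weight. The factor $\theta$ is fixed before any index of the phase is drawn, so it introduces no sampling bias.

### 3.2 Complexity Analysis

Assumptions 2.1–2.3 hold throughout this section. Each probe moves in a direction specific to its component, whereas (3) controls only displacements common to all components. Applied to one component at a time, (3) loses a factor equal to the number of components. Monotonicity reduces this loss.

**Lemma 3.1.** *For every point $v$, radius $\rho>0$ and set $T\subseteq[N]$,*

$$\sum_{i\in T}\ \max_{\|d\|\le\rho}\|B_i(v+d)-B_i(v)\|\le48\,|T|^{2/3}L_1\rho.$$

*If the $B_i$ are linear, then $\sum_i\|B_i\|_{\rm op}^2\le L_1^2$.*

The cost of a probe depends on the local slope

$$\lambda_i(v)=\max_{\|d\|\le100K^2r}\frac{\|B_i(v+d)-B_i(v)\|}{\max\{\|d\|,s\}}.$$

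**Lemma 3.2.** *The output of a probe has the following properties.*

*(a) For every $z'$, with $a=v-z'$ and $e=\eta_i(u_i-B_i(z'))$,*

$$\langle a,e\rangle+\langle a,p\rangle-\langle q,e\rangle\ge\nu^2/8-s^2/2.$$

*(b) With $D=\|\Delta_i(v,u_i)\|$, we have $\nu\le12D+2s$ and $D\le2\nu+s$.*

*(c) If $\|M(0)\|\le38K^2r$, Algorithm 1 makes at most $8(1+\eta_i\lambda_i(v))^2$ calls.*

We use the Lyapunov function

$$\Phi_w(\zeta)=\|z-\tilde z\|^2+\sum_i\eta_i^2\big(\|u_i\|^2-2\langle u_i,\tilde u_i\rangle\big).$$

This is the squared distance to the solution minus $\sum_i\eta_i^2\|\tilde u_i\|^2$, a term that can be very large before the weights are learned.

Call a phase *regular* if $V=100r$ and it makes all $S$ steps. Define

$$\Gamma_k=\begin{cases}\eta\mu\|\bar v^k-\tilde z\|^2/100&\text{if phase }k\text{ is regular},\\ r^2/800&\text{otherwise.}\end{cases}$$

**Lemma 3.3.** *With the weights of phase $k$, every point $v$ of the phase satisfies $\|v-z^k\|\le3r$, and $\|\zeta^{k+1}-\zeta^k\|_w\le14r$. Conditionally on the start of the phase,*

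$$\mathbb E\big[\Phi_w(\zeta^{k+1})+\Gamma_k\big]\le\Phi_w(\zeta^k)+Ss^2.$$

Let $\Xi\in[1,N]$ satisfy $\sum_i\lambda_i(v)^2\le\Xi L_1^2$ for all $v$. With proximal calls, put $\Xi=1$ instead.

**Lemma 3.4.** *If $\|\tilde z\|\le R$, then $\mathbb E\|\hat z-\tilde z\|\le R/96$, and Algorithm 2 makes $O(\kappa N/h+\kappa h\,\Xi)$ calls in expectation.*

Choosing $h$ and restarting gives the upper bounds.

**Theorem 3.5.** *Let Assumptions 2.1–2.3 hold, and let $\epsilon,\delta\in(0,1/4]$. Restarted RESPLIT finds an $\epsilon$-suboptimal point with probability at least $1-\delta$ using*

$$O\Big(\big(N\kappa^{2/3}+N^{2/3}\kappa\log^{1/3}(2N\kappa)\big)\log\frac1\epsilon\,\log\frac{\log(1/\epsilon)}\delta\Big)$$

*LIFO calls. If the components are quadratic, or proximal calls are allowed, the first factor improves to $N\kappa^{2/3}+\sqrt N\kappa$.*

*Remark 3.6.* On a connected network, one node can store $\zeta$ while each probe runs at the owner of its component. The number of oracle calls is then the same on every network. Each step needs a round trip, so we do not claim the communication efficiency of DIVERSE.

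## 4 The Lower Complexity Bounds

We use the linear-span model of [1, Definition 4.1], with free communication.

**Definition 4.1.** A *span algorithm* starts at $0$. The $x$-part of each query and of the output lies in the span of the $x$-parts of earlier answers, and likewise for the $y$-parts. Its choices depend only on the given parameters, earlier answers and its own random bits. It *solves* a class if it returns a $1/16$-suboptimal point with probability at least $1/2$ on every instance.

**Theorem 4.2.** *Let $N\ge2$ and let $\kappa$ exceed an absolute constant. Every span algorithm that solves the class defined by Assumptions 2.1 and 2.2 makes $\Omega(N\kappa/\log\kappa)$ expected LIFO calls on some instance.*

**Theorem 4.3.** *Let $N\ge2$ and $\kappa\ge4$. Every span algorithm that solves the quadratic instances satisfying Assumptions 2.1–2.3 makes $\Omega(N\kappa^{2/3}+\sqrt N\kappa)$ expected calls on some instance, even if proximal calls are allowed.*

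A computation round contains at most $m$ calls, so Theorem 4.2 also gives $\Omega(n\kappa/\log\kappa)$ computation rounds. For arbitrary components, the full-gradient mode of DIVERSE is therefore near-optimal in both measures. For convex-concave components, Theorems 3.5 and 4.3 match at constant accuracy when $\kappa\le N/\log(2N)$.

## 5 Conclusion

Under mean smoothness, the convexity-concavity of the components changes the oracle complexity by a polynomial factor. Three questions remain open.

- For nonquadratic convex-concave components, gradient calls and $\kappa>N$, our bounds differ by a factor of up to $\tilde O(N^{1/6})$.
- The lower bounds do not determine the dependence on $\epsilon$.
- We do not know whether the saving in calls is compatible with $\tilde O(\kappa)$ synchronizations.

## Appendix

Appendix A compares the smoothness parameters. Appendices B and C prove the upper and lower bounds.

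## A An Example Separating the Smoothness Parameters

Let $H''=N$ on $[0,1/N]$ and $H''=0$ elsewhere. For $\mu\le1$ and scalar $x,y$, define the convex-concave functions

$$f_i(x,y)=H(x-i/N)-H(y-i/N)+xy+\tfrac\mu2(x^2-y^2).$$

The intervals of curvature have disjoint interiors, so $1\le L\le L_1\le4$. Each $g_i$ has Lipschitz constant at least $N$.

Every sampling distribution $\pi$ has some $\pi_i\le1/N$. Moving $x$ within the $i$-th interval gives

$$\sum_j\frac{\|g_j(z)-g_j(z')\|^2}{N^2\pi_j}\ge N\|z-z'\|^2.$$

So the mean-squared constant is at least $\sqrt N$ for every $\pi$.

## B The Proofs for Section 3

### B.1 The Proof of Lemma 3.1

Replace $B_i$ by $(B_i(v+\rho\,\cdot)-B_i(v))/\rho$. We may then assume $v=0$, $\rho=1$ and $B_i(0)=0$. Let the $i$-th maximum be $\omega_i$, attained at $d_i$. Choose a unit vector $e_i$ with $\langle B_i(d_i),e_i\rangle=\omega_i$.

Let $t=|T|\ge1$ and $\alpha=t^{-1/3}/2$. Take independent variables $\xi_j$, $j\in T$, equal to $\pm1$ with probability $\alpha/2$ each and to $0$ otherwise. Put

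$$X=2\sum_{j\in T}\xi_je_j,\qquad X_i=X-2\xi_ie_i,\qquad Y_i=B_i(X_i+2e_i).$$

Then $\mathbb EX_i=0$ and $\mathbb E\|X\|^2=4\alpha t$. Monotonicity between $X_i+2e_i$ and $d_i$ gives

$$\mathbb E\langle Y_i,X_i+2e_i-d_i\rangle\ge\langle B_i(d_i),2e_i-d_i\rangle\ge\omega_i.$$

Monotonicity between $X_i+2e_i$ and $2X_i$ gives

$$\langle Y_i,X_i-2e_i\rangle\le\langle B_i(2X_i),X_i-2e_i\rangle.$$

Since $\|4e_i-d_i\|\le5$, these inequalities imply

$$\omega_i\le5\,\mathbb E\|Y_i\|+\mathbb E\big[\|B_i(2X_i)\|(\|X_i\|+2)\big].$$

The vector $X_i+2e_i$ has the law of $X$ given $\xi_i=1$, an event of probability $\alpha/2$. The vector $X_i$ has the law of $X$ given $\xi_i=0$, an event of probability at least $1/2$. Hence

$$\omega_i\le\frac{10}\alpha\mathbb E\|B_i(X)\|+2\,\mathbb E\big[\|B_i(2X)\|(\|X\|+2)\big].$$

The arguments on the right no longer depend on $i$, so (3) applies:

$$\sum_{i\in T}\omega_i\le L_1\big(20\sqrt{t/\alpha}+16\alpha t+16\sqrt{\alpha t}\big)\le48L_1t^{2/3}.$$

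For linear $B_i$, choose unit vectors $e_i$ with $\|B_ie_i\|=\|B_i\|_{\rm op}=:a_i$. Let $X=\sum_j\xi_ja_je_j$, now with independent uniform signs. Then $a_i^2=\|\mathbb E[\xi_iB_iX]\|\le\mathbb E\|B_iX\|$. Summing gives $\sum_ia_i^2\le L_1\mathbb E\|X\|\le L_1(\sum_ia_i^2)^{1/2}$. ∎

### B.2 The Proof of Lemma 3.2

(a) Monotonicity gives $\langle a-d,e+M(d)\rangle\ge0$ for every $d$. Average over $d=d_j$ and apply the stopping test. For a proximal probe, take $d=\Delta_i(v,u_i)$, which satisfies $M(d)=d$.

(b) Apply (a) with $z'=v-\Delta_i(v,u_i)$, so that $a=-e=\Delta_i(v,u_i)$. This gives

$$\nu^2/8+D^2\le\sqrt2D\nu+s^2/2.$$

Drop either term on the left and solve the resulting quadratic inequality.

(c) The map $F(d)=d-M(d)$ is $1$-strongly monotone. Let $A=1+\eta_i\lambda_i(v)$ and $J\ge2A^2$. For $\|d\|\le100K^2r$,

$$\|F(d)-F(0)\|^2\le A^2(\|d\|^2+s^2).\tag{4}$$

Strong monotonicity gives $2\langle F(d),d\rangle\ge\frac32\|d\|^2-2\|F(0)\|^2$. Whenever (4) holds at $d_j$, expanding the update therefore yields

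$$\|d_{j+1}\|^2\le\Big(1-\frac1{2J}\Big)\|d_j\|^2+\frac{3\|F(0)\|^2+s^2}J.$$

By induction, $\|d_j\|^2\le6\|F(0)\|^2+2s^2\le(100K^2r)^2$. So (4) holds at all iterates.

Write $\operatorname{av}$ for the average over $j\le J$, and let $\bar F=\operatorname{av}F(d_j)=q-p$. Since $d_{J+1}=-\bar F$, telescoping $\|d_{j+1}\|^2-\|d_j\|^2$ gives

$$Q=\operatorname{av}\|d_j\|^2+\tfrac12\|\bar F\|^2-\tfrac1{2J}\operatorname{av}\|F(d_j)\|^2.$$

Also $\operatorname{av}\|F(d_j)\|^2\le\|\bar F\|^2+\operatorname{av}\|F(d_j)-F(0)\|^2$. By (4) and $\nu^2\le3\|q\|^2+2\|\bar F\|^2$,

$$Q\ge\tfrac34\|q\|^2+\tfrac14\|\bar F\|^2-\tfrac14s^2\ge\nu^2/8-s^2/2.$$

Thus the test succeeds for some $J\le4A^2$, and all attempts together cost at most $8A^2$ calls. The same calculation with $A=1+\eta_iL_1$, for which (4) holds everywhere, shows that a probe always terminates. ∎

### B.3 The Proof of Lemma 3.3

**Step lengths.** Consider one step, so that $\|\zeta-\zeta^k\|_w\le r$. We have $\gamma\mu\le h/\kappa\le1$ and

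$$\gamma\sum_i\|u_i-u_i^k\|=\sum_i\frac{w_i}S\,\eta_i\|u_i-u_i^k\|\le r.$$

Hence $\gamma\|\mu z+b+\sum_iu_i\|$ is within $2r$ of $\nu_0$. Now $v-z=-\theta\gamma(\mu z+b+\sum_iu_i)/(1+\theta\gamma\mu)$ and $\theta\le1/100$, so

$$\|v-z\|\le2r,\qquad\text{and}\qquad\|v-z\|\ge r/2\ \text{ if }\nu_0=V.\tag{5}$$

In particular, $\|v-z^k\|\le3r$.

A resolvent and its complement are nonexpansive. So $\Delta_i$ is $1$-Lipschitz in $v$ and in $\eta_iu_i$, and $\|\Delta_i(v,u_i)-\Delta_i(z^k,u_i^k)\|\le4r$. By Lemma 3.2(b) and $s\le r$, the size $\nu$ of the probe for index $i$ at this step satisfies

$$\nu\le24\nu_i+62r,\qquad\nu_i\le24\nu+62r.\tag{6}$$

Thus $\theta\n u\le25r$, where $\n u$ denotes this size $\nu$. The loop therefore ends within distance $r+2r+25r$ of $\zeta^k$, and averaging gives $\|\zeta^{k+1}-\zeta^k\|_w\le14r$.

**Descent in one step.** Put $a=v-\tilde z$ and $e_i=\eta_i(u_i-\tilde u_i)$. The definitions of $v$ and $\tilde z$ give

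$$z-v=\theta\gamma\Big(\mu a+\sum_j(u_j-\tilde u_j)\Big)=\theta\gamma\mu a+\theta\,\mathbb E_ie_i.$$

Replacing $z$ by $v$ therefore changes $\Phi_w$ by

$$-\|v-z\|^2-2\theta\gamma\mu\|a\|^2-2\theta\,\mathbb E_i\langle a,e_i\rangle.$$

By Lemma 3.2(a) and $\theta\le1/8$, the rest of the step changes $\Phi_w$ by

$$-2\theta\langle a,p\rangle+2\theta\langle e_i,q\rangle+\theta^2\nu^2\le2\theta\langle a,e_i\rangle-\theta\nu^2/8+s^2.$$

The inner products cancel in expectation. The expected change is at most $s^2-G$, where

$$G=\|v-z\|^2+2\theta\gamma\mu\|v-\tilde z\|^2+\theta\,\mathbb E_i\nu^2/8.$$

If $V=100r$, then $G\ge\eta\mu\|v-\tilde z\|^2/(50S)$.

If $V>100r$, then $G\ge r^2/(400S)$. When $V=\nu_0$, this follows from (5). When $V=\nu_i$, index $i$ has probability at least $1/S$, and (6) gives $\nu\ge V/64$ for that index.

**Descent in one phase.** Whether a step is taken is decided before its index is drawn. We may therefore sum the conditional inequalities over the steps taken. Line 4 gives

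$$\Phi_w(\zeta^{k+1})=\tfrac12\Phi_w(\zeta)+\tfrac12\Phi_w(\zeta^k)-\tfrac14\|\zeta-\zeta^k\|_w^2.$$

It remains to check that $\frac12\sum G+\frac14\|\zeta-\zeta^k\|_w^2\ge\Gamma_k$. There are three cases.

- For a regular phase, this is Jensen's inequality.
- If the phase stops early, the second term exceeds $r^2/4$.
- Otherwise it makes $S$ steps with $V>100r$, and the first term is at least $r^2/800$. ∎

### B.4 The Proof of Lemma 3.4

**Changes of weight.** We claim that every phase starts with

$$\eta\|u_i\|\le14rw_i^{3/2}.\tag{7}$$

This holds initially. By Lemma 3.3, a phase increases $\eta\|u_i\|$ by at most $14rw_i$. So before Line 5 we have $\eta\|u_i\|\le28rw_i^{3/2}\le14r(2w_i)^{3/2}$, and one doubling restores (7).

Doubling $w_i$ changes the Lyapunov function by

$$-\frac{3\eta^2}{4w_i^2}\big(\|u_i\|^2-2\langle u_i,\tilde u_i\rangle\big)\le-147r^2w_i+\frac{42r\eta\|\tilde u_i\|}{\sqrt{w_i}}.$$

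By (3), $r\eta\sum_i\|\tilde u_i\|\le R^2$. Let $S_k$ be the value of $S$ after $k$ phases. Summing the geometric series, all doublings in those phases contribute at most $144R^2-147r^2(S_k-N)$. Also, (7) gives

$$\Phi_w(\zeta^k)\ge\|z^k-\tilde z\|^2-28R^2.$$

Weights never decrease, so $\eta\|u_i\|\le14rw_iK$ at Line 5. A doubling therefore requires $w_i<K^2$. Hence $w_i\le2K^2$ always, and the errors $Ss^2$ of Lemma 3.3 sum to at most $R^2$. The initial value of $\Phi_w$ is at most $R^2$. For every $k\le K$, we conclude that

$$\mathbb E\Big[\|z^k-\tilde z\|^2+147r^2(S_k-N)+\sum_{l<k}\Gamma_l\Big]\le174R^2.\tag{8}$$

**Accuracy.** Let $U$ be the number of phases that are not regular. From (8) and $\|\bar v^k-z^k\|\le3R$,

$$\mathbb E\sum_{k\text{ regular}}\|\bar v^k-\tilde z\|^2=O(R^2\kappa/h),\qquad\mathbb EU=O(h^2),\qquad\mathbb E\|\bar v^k-\tilde z\|^2=O(R^2).$$

Apply the Cauchy–Schwarz inequality separately to the two kinds of phases:

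$$\mathbb E\|\hat z-\tilde z\|\le O(R)\Big(\sqrt{\kappa/(hK)}+\sqrt{h^2/K}\Big).$$

Since $h^2\le\kappa/h\le K/C_0$, this is at most $R/96$ for large $C_0$.

**Cost.** At every probe, $\|v\|\le17rK$ and $\eta_i\|u_i\|\le14r\sqrt{w_i}+r\le21rK$. As $h\le K$,

$$\|M(0)\|\le h\|v\|+21rK\le38K^2r.$$

So Lemma 3.2(c) applies. Line 1 costs $O(N+h^2\Xi)$ calls. In Line 3 the point $v$ is fixed before $i$ is drawn, so a step has conditional expected cost

$$O\Big(1+\sum_i\frac{w_i}S\cdot\frac{\eta^2\lambda_i(v)^2}{w_i^2}\Big)=O(1+h^2\Xi/S).$$

With proximal probes these bounds are immediate. By (8), $\mathbb ES_k\le N+2h^2$. The total expected cost, including the $N$ calls at $z^{\rm in}$, is $O(K(N+h^2\Xi))$. ∎

### B.5 The Proof of Theorem 3.5

**Choice of $\Xi$.** The range $[s,100K^2r]$ is covered by $P=O(\log(2N\kappa))$ radii $\rho_j=2^js$, whatever the value of $h$. We have

$$\lambda_i(v)\le2\max_j\ \rho_j^{-1}\max_{\|d\|\le\rho_j}\|B_i(v+d)-B_i(v)\|.$$

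Partition a set $T$ according to the maximizing $j$. Lemma 3.1 and Hölder's inequality give

$$\sum_{i\in T}\lambda_i(v)\le96L_1P^{1/3}|T|^{2/3}.$$

So the $t$-th largest slope is at most $96L_1(P/t)^{1/3}$. Every slope is also at most $L_1$. Summing squares, we may take

$$\Xi=\min\big\{N,\ O\big(N^{1/3}\log^{2/3}(2N\kappa)\big)\big\}.$$

For quadratic components, Lemma 3.1 allows $\Xi=1$. With $h=\min\{\kappa^{1/3},\sqrt{N/\Xi}\}$, the cost in Lemma 3.4 is $O(N\kappa^{2/3}+\sqrt{N\Xi}\,\kappa)$.

**Restarts.** The point $z^+=z^{\rm in}+\tilde z$ satisfies $g(z^+)=\mu(z^{\rm in}-z^+)$. Assumption 2.1 gives

$$\langle z^{\rm in}-z^+,z^+-z^*\rangle\ge\|z^+-z^*\|^2.$$

It follows that $\|\tilde z\|\le R$ and $\|z^+-z^*\|\le R/2$.

Abort a run, returning $0$, if its cost reaches eight times the bound on its expectation. By Markov's inequality, a run returns a point within $R/12$ of $\tilde z$ with probability at least $3/4$.

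We now use the standard majority selection [19]. Make $t$ independent runs. By Hoeffding's inequality, more than half succeed with probability at least $1-e^{-t/8}$. Select an output that is within $R/6$ of more than half of the outputs. On this event such an output exists, and any such output is within $R/4$ of $\tilde z$.

Adding it to $z^{\rm in}$ gives a point within $3R/4$ of $z^*$. Repeat with radius $3R/4$, for $O(\log(1/\epsilon))$ stages, taking $t=O(\log(\log(1/\epsilon)/\delta))$. A union bound finishes the proof. ∎

## C The Proofs for Section 4

### C.1 A Chain with Hidden Owners

Fix an integer $k\ge1$ and put $\ell=k\mu$. Let $z\in\mathbb R^{2k}$, with the odd coordinates forming $x$ and the even coordinates forming $y$. Set $\sigma_t=(-1)^{t+1}$. Let $\mathcal F_\tau$ be the span of the first $\tau$ coordinate vectors.

Define $\beta\in(0,1)$ by $\beta^{-1}-\beta=1/k$, so that $\beta\ge e^{-1/(2k)}$. Put

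$$f_0(z)=\frac\mu2\sum_t\sigma_tz_t^2-\frac{\ell\beta}2z_{2k}^2-\ell z_1,\qquad f^\circ(z)=f_0(z)+\ell\sum_{t<2k}\sigma_tz_tz_{t+1}.$$

The optimality conditions of $f^\circ$ are $\mu z_t+\ell(z_{t+1}-z_{t-1})=0$, with the conventions $z_0=1$ and $z_{2k+1}=\beta z_{2k}$. The solution is $z^\circ_t=\beta^t$. Hence

$$\operatorname{dist}(z^\circ,\mathcal F_k)^2=\frac{\beta^{2k}}{1+\beta^{2k}}\|z^\circ\|^2\ge\frac16\|z^\circ\|^2.\tag{9}$$

Let $N'=\lfloor N/2\rfloor$. Draw independent *owners* $I_1,\dots,I_{2k-1}$. They are uniform on $\{1,\dots,N'\}$ for odd $t$ and on $\{N'+1,\dots,2N'\}$ for even $t$.

**Lemma C.1.** *Suppose that the following holds for $1\le\tau\le k$ and $z\in\mathcal F_\tau$. The answer of component $i$ at $z$ depends on the owners only through $I_1,\dots,I_{\tau-1}$ and the event $\{i=I_\tau\}$. It lies in $\mathcal F_{\tau+1}$, and in $\mathcal F_\tau$ if $i\ne I_\tau$.*

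*Then a span algorithm whose output lies outside $\mathcal F_k$ with probability at least $1/2$ makes at least $kN'/8$ calls in expectation.*

*Proof.* Start at level $1$, and move from level $\tau$ to level $\tau+1$ when component $I_\tau$ is called. At level $\tau\le k$, all available vectors lie in $\mathcal F_\tau$. So each such level is passed with probability at least $1/2$.

Condition on the random bits and on $I_1,\dots,I_{\tau-1}$. Until $I_\tau$ is hit, the indices called at level $\tau$ follow a fixed sequence. The probability of passing this level within $j$ calls is thus at most $j/N'$.

The number $T_\tau$ of calls at this level therefore satisfies $\Pr(T_\tau>j)\ge1/2-j/N'$. Summing over $j\ge0$ gives $\mathbb ET_\tau\ge N'/8$. ∎

In both constructions below, the average $f$ does not depend on the owners. We take $R=\|z^*\|$.

### C.2 The Proof of Theorem 4.2

We flatten the links near the origin and far from it. We then hide a link only where the coordinates drop sharply, which can happen at few places simultaneously.

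**The global function.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $0<\rho\le1/4$, define

$$\psi(a,b)=ab\,\big(\chi(a)\chi(b)-\chi(a/\rho)\chi(b/\rho)\big).$$

By scaling, there is an absolute constant $C_1$ such that:

1. $\|\nabla^2\psi\|\le C_1$ everywhere.
2. $\psi$ vanishes on $[-\rho,\rho]^2$ and outside $(-2,2)^2$.
3. $\partial_a^2\psi=0$ unless $|a|\in[\rho,2\rho]\cup[1,2]$, and likewise for $b$.
4. $\|\nabla\psi(a,b)-(b,a)\|\le C_1\rho$ on $[-1,1]^2$.

Define $H$ by $H(0)=H'(0)=0$, with $H''(a)=2C_1$ when $|a|\le2\rho$ or $|a|\ge1$, and $H''(a)=0$ otherwise. Set

$$f(z)=f_0(z)+\ell\sum_{t<2k}\sigma_t\psi(z_t,z_{t+1})+\ell\sum_t\sigma_tH(z_t).$$

For fixed $y$ this function is separable in $x$, and vice versa. Each coordinate occurs in at most two links. Properties 1 and 3 give $\sigma_t\partial_t^2f\ge\mu$ almost everywhere, so Assumption 2.1 holds. The function $f$ is $O(\ell)$-smooth.

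Since $\|z^\circ\|_\infty\le1$, property 4 and the bound $|H'|\le4C_1\rho$ on $[-1,1]$ give

$$\|z^*-z^\circ\|\le\|g(z^\circ)\|/\mu\le6C_1k\rho\sqrt{2k}.$$

We have $\|z^\circ\|\ge e^{-1/2}$. Taking $\rho=ck^{-3/2}$ with a small absolute constant $c$ makes $\|z^*-z^\circ\|\le\|z^\circ\|/10$. By (9), every point of $\mathcal F_k$ is then at distance more than $\|z^*\|/4$ from $z^*$.

**The components.** Write $z_{>t}=(z_{t+1},\dots,z_{2k})$. Define

$$\phi_t(z)=\psi(z_t,z_{t+1})\,\chi\big(8\|z_{>t}\|^2/z_t^2\big)$$

for $z_t\ne0$, and $\phi_t(z)=0$ for $z_t=0$. Let

$$f_i=f+\ell\sum_{t<2k}\big(N\mathbf 1\{i=I_t\}-1\big)\sigma_t\phi_t.$$

These functions have average $f$.

**Mean smoothness.** By property 2, $\phi_t$ is supported in the closed set

$$E_t=\{z:\ \rho\le|z_t|\le2,\ \|z_{>t}\|\le|z_t|/2\}.$$

This set avoids $z_t=0$, so $\phi_t$ is smooth.

On $E_t$, properties 1 and 2 give $|\psi|=O(z_t^2)$ and $\|\nabla\psi\|=O(|z_t|)$. The second factor of $\phi_t$ has gradient $O(1/|z_t|)$ and Hessian $O(1/z_t^2)$, with constants independent of the dimension. Hence $\|\nabla^2\phi_t\|=O(1)$.

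If $z\in E_t\cap E_{t'}$ and $t<t'$, then $|z_{t'}|\le|z_t|/2$. So each point lies in at most $1+\log_2(2/\rho)$ of these sets. Integrating along a segment gives

$$\sum_t\|\nabla\phi_t(z)-\nabla\phi_t(z')\|\le O(\log2k)\,\|z-z'\|.$$

Since $\frac1N\sum_i|N\mathbf 1\{i=I_t\}-1|\le2$, the mean smoothness is $O(\mu k\log2k)$. Assumption 2.2 therefore holds for some $k=\Omega(\kappa/\log\kappa)$.

**Hidden links.** Let $z\in\mathcal F_\tau$.

- For $t>\tau$, both $\phi_t$ and $\psi(z_t,z_{t+1})$ have zero gradient at $z$.
- For $t<\tau$, both gradients lie in $\mathcal F_\tau$, because coordinates beyond $\tau$ enter only through their squares.
- For $t=\tau$, the two gradients are equal and lie in $\mathcal F_{\tau+1}$. If $z_\tau\ne0$, the second factor of $\phi_\tau$ equals $1$ near $z$. If $z_\tau=0$, both gradients vanish.

Thus link $\tau$ cancels in every component except $I_\tau$. The gradients of $f_0$ and of the $H$ terms lie in $\mathcal F_\tau$. Lemma C.1 gives $\Omega(Nk)$ expected calls, and some fixed choice of owners attains this bound. ∎

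### C.3 The Proof of Theorem 4.3

Take the convex-concave quadratics

$$f_i(z)=f_0(z)+N\ell\sum_{t:\,I_t=i}\sigma_tz_tz_{t+1},$$

whose average is $f^\circ$. The links of one component act on disjoint pairs of coordinates, and at most $\min\{2k,N\}$ components own a link. For $d=z-z'$, the Cauchy–Schwarz inequality gives

$$\frac1N\sum_i\|g_i(z)-g_i(z')\|\le2\ell\|d\|+\ell\sum_i\Big(\sum_{t:\,I_t=i}(d_t^2+d_{t+1}^2)\Big)^{1/2}\le4\mu k\sqrt{\min\{k,N\}}\,\|d\|.$$

So Assumption 2.2 holds with

$$k=\Big\lfloor\max\big\{(\kappa/4)^{2/3},\ \kappa/(4\sqrt N)\big\}\Big\rfloor\ge1.$$

The linear part of $g_i$ is block diagonal. Its blocks are singletons and the pairs $\{t,t+1\}$ with $I_t=i$. Its constant term lies in $\mathcal F_1$. Gradient and proximal calls therefore both satisfy the hypothesis of Lemma C.1.

By (9), no point of $\mathcal F_k$ is $1/16$-suboptimal. Hence some choice of owners forces $\Omega(Nk)=\Omega(N\kappa^{2/3}+\sqrt N\kappa)$ expected calls. ∎
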